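# A Square-Root Law for Norm-Penalized Fisher's LDA

Claude

*Autonomous unpublished manuscript*

## Abstract

In convex problems, a norm penalty and a norm constraint produce the same estimators. Fisher's discriminant problem is not convex, and its $\ell_1$-penalized version is known to miss the sparsest constrained solutions. We determine what this duality gap costs in classification, for all norms at once. For Gaussian data, the sample size required by a given norm is, up to constants, the least concave majorant of its squared Gaussian width. We then optimize over the norm. Under any isotropic prior on the mean difference, the best norm penalty with oracle tuning uses $n$ observations in dimension $p$ only as well as the optimal linear rule uses $n^2/p$, up to logarithmic factors. Thus a problem that can be solved with $N$ observations takes about $\sqrt{pN}$. For $k$-sparse differences the exact order is $\sqrt{kp}$, and no norm improves on the lasso. The lower bounds allow correlated features and shrinkage covariance estimators, and they also apply to the standard two-group algorithm. Squaring the penalty removes the loss.

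## 1 Introduction

Fisher's linear discriminant analysis (FLDA) projects the data on the direction that best separates the group means. When the number of features $p$ far exceeds the sample size $n$, noise dominates this direction and the rule can be as poor as guessing (Bickel and Levina, 2004; Fan and Fan, 2008). A common remedy is to subtract a norm from Fisher's criterion. Witten and Tibshirani (2011) use the lasso and fused lasso norms with a diagonal covariance estimator. Gaynanova, Booth and Wells (2013) use the lasso norm with a shrinkage estimator.

Gaynanova et al. (2013) found that the penalized problem is not equivalent to the constrained one. For two groups and a diagonal estimator, they bounded the number of selected features from below. Gaynanova et al. (2017) gave bounds of this kind for generalized eigenvalue problems. Both results concern the support of the solution and the $\ell_1$ norm. They leave open whether the gap harms prediction, and whether another norm avoids it. The simulations in the first paper, where $p=4n$, suggested no harm.

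Related theory does not answer these questions. In regression, Gaussian widths govern both constrained and penalized estimators (Chandrasekaran et al., 2012; Banerjee et al., 2014). Guarantees for sparse eigenvectors use a constraint (Vu and Lei, 2012), a penalty with a side constraint (Wainwright, 2019, Chapter 8), or a neighborhood of the truth (Elsener and van de Geer, 2018). Lower bounds over whole classes of penalties are known in regression, for separable penalties (Zhang et al., 2017) and for permutation-invariant convex penalties with $n$ proportional to $p$ (Celentano and Montanari, 2022).

A rough calculation suggests that the harm can be large. Take identity covariance and a mean difference of length one with $k$ equal non-zero entries. The true direction has criterion value of order $1$ and $\ell_1$ norm $\sqrt k$. A direction fitted to the noise has value of order $p/n$ and $\ell_1$ norm of order $\sqrt p$. If $n\ll\sqrt{kp}$, any tuning parameter large enough to reject the noise also rejects the signal. A constraint excludes the noise direction outright.

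The purpose of this work is to show that no norm escapes this difficulty, and to measure it for arbitrary signal structure. Theorem 1 identifies the sample size needed by each norm. Theorem 2 shows that, up to a logarithm, the best norm needs the geometric mean of the optimal sample size and $p$. The norm need not be separable or symmetric, and it may be designed with full knowledge of the prior. For sparse signals the required sample size grows as $\sqrt p$ instead of $\log p$.

Section 2 describes the model and the estimators. Section 3 states the two theorems. Section 4 gives exact orders for sparse and low-rank signals, and Section 5 is a discussion. All proofs are in the appendices.

## 2 FLDA with a Norm Penalty

### 2.1 Model

We observe $n_i$ independent vectors from $N_p(\mu_i,\Sigma)$ for $i=1,\dots,g$, where $\Sigma$ is positive definite and $n=\sum_i n_i<p$. Let $\pi_i=n_i/n$ and $\mu=\sum_i\pi_i\mu_i$. The population and sample between-group matrices are
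$$\Sigma_b=\sum_i\pi_i(\mu_i-\mu)(\mu_i-\mu)^T,\qquad B=\sum_i\pi_i(\bar X_i-\bar X)(\bar X_i-\bar X)^T .$$
Multiply the matrix with columns $\sqrt{\pi_i}\bar X_i$ by an orthonormal basis of the orthogonal complement of $(\sqrt{\pi_i})_{i\le g}$. This gives
$$B=HH^T,\qquad H=M+n^{-1/2}\Sigma^{1/2}Z,\qquad MM^T=\Sigma_b,\tag{1}$$
where $Z$ is a $p\times r$ standard Gaussian matrix and $r=g-1\le n$.

We measure a direction by its *separation*
$$S(v)=\left(\frac{v^T\Sigma_bv}{v^T\Sigma v}\right)^{1/2},\qquad S(0)=0,$$
and assume that $S(v)\le\Delta$ for all $v$, with $\Delta$ fixed. No rule based on $v^Tx$ has accuracy above $\max_i\pi_i+S(v)$. For two groups of equal size, the smallest misclassification rate of such a rule is
$$\operatorname{err}(v)=\Phi\{-S(v)\},$$
where $\Phi$ is the standard normal distribution function.

### 2.2 The penalized problem

Let $P$ be any norm on $\mathbb R^p$ and let $\tilde W$ be a positive definite estimator of $\Sigma$. Write $G(v)=v^TBv$, and call $v$ *feasible* if $v^T\tilde Wv\le1$. For $\lambda>0$, the leading penalized discriminant vector solves
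$$\text{maximize}\quad G(v)-\lambda P(v)\quad\text{subject to}\quad v^T\tilde Wv\le1.\tag{2}$$
Both $P$ and $\tilde W$ may depend on the within-group residuals. These are independent of $H$, so we condition on them and treat $P$ and $\tilde W$ as fixed.

Let $\gamma_1\ge\dots\ge\gamma_p$ be the eigenvalues of $\Sigma^{-1}\tilde W$. The lower bounds assume that, for a constant $\kappa\ge1$,
$$\gamma_{n+1}\le\kappa\gamma_p.\tag{3}$$
The $n$ largest eigenvalues are unrestricted.

*Remark:* Condition (3) holds for $\tilde W=\Sigma$, whatever $\Sigma$ is. It also covers the shrinkage estimator
$$\tilde W=\sum_i\pi_i\{\tau_i\operatorname{diag}(S_i)+(1-\tau_i)S_i\},\qquad 0<\tau_i\le1,$$
where $S_i$ is the sample covariance of group $i$ (Schäfer and Strimmer, 2005). This matrix is diagonal plus positive semidefinite of rank at most $n$. If all sample variances are within a factor $2$ of the truth, Weyl's inequalities give (3) with $\kappa$ equal to four times the condition number of the correlation matrix. That event has probability tending to one when $\log p=o(\min_in_i)$.

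In practice, (2) is solved by alternate convex search (Witten and Tibshirani, 2011; Gaynanova et al., 2013, Algorithm 1). The search starts at the unpenalized solution $v^{(0)}$. Given $v^{(k)}$, it computes
$$q=\arg\max_q\{2q^TBv^{(k)}-\lambda P(q)-q^T\tilde Wq\}$$
and sets $v^{(k+1)}=q/(q^T\tilde Wq)^{1/2}$, or $v^{(k+1)}=0$ if $q=0$. Its limit need not be a global solution, so we work with a larger class of vectors.

Call $v$ *admissible* if $v=0$, or if $v^T\tilde Wv=1$, $G(v)>0$, and for some $\lambda>0$ every feasible $w$ satisfies
$$2v^TBw-\lambda P(w)\le2G(v)-\lambda P(v),\tag{4}$$
$$G(w)\le G(v)+\lambda\{P(w)-P(v)\}_+ .\tag{5}$$

**Proposition 1.** *Every solution of (2) is admissible. If $g=2$, so is every limit point of alternate convex search.*

A bound for all admissible vectors therefore holds for every way of choosing $\lambda$, including cross-validation and an oracle that knows the true means.

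## 3 Effect of Nonconvexity on the Misclassification Rate

### 3.1 Sample size required by a given norm

Throughout, $\xi\sim N_p(0,I)$. For $0<\rho\le\infty$ define
$$K_\rho=\{v:v^T\Sigma v\le1,\ P(v)\le\rho\},\qquad \omega(\rho)=E\max_{v\in K_\rho}\xi^T\Sigma^{1/2}v,\qquad \Gamma(\rho)=\max_{v\in K_\rho}(v^T\Sigma_bv)^{1/2}.$$
The Gaussian width $\omega(\rho)$ measures how much noise can be fitted within the budget $\rho$, and $\Gamma(\rho)$ measures how much signal. Define $\tilde\Gamma(\rho)$ in the same way as $\Gamma(\rho)$, with $v^T\tilde Wv\le\gamma_p$ in place of $v^T\Sigma v\le1$. Then $(\gamma_p/\gamma_1)^{1/2}\Gamma\le\tilde\Gamma\le\Gamma$.

The penalized problem is governed by
$$\Omega(\rho)=\sup_{x\ge1}\frac{\omega(x\rho)^2}{x}.$$
Every concave majorant of $\omega^2$ is at least $\Omega$, and the line $\rho'\mapsto\Omega(\rho)(1+\rho'/\rho)$ majorizes $\omega^2$. Hence the least concave majorant of $\omega^2$ lies between $\Omega$ and $2\Omega$. Since $\omega(x\rho)\le\min\{x\omega(\rho),\sqrt p\}$, we also have
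$$\omega(\rho)^2\le\Omega(\rho)\le\sqrt p\,\omega(\rho).\tag{6}$$

**Theorem 1.** *For $0<\eta<1$ there are constants $C_1,c_1>0$, depending only on $\eta$, $\Delta$ and $\kappa$, such that the following hold for every norm $P$.*

*(a) Assume (3) and let $\rho_n=\sup\{\rho:\Omega(\rho)\le C_1n\}$. With probability at least $1-C_1e^{-n}$, every admissible $v$ satisfies*
$$S(v)\le\max\{\eta,\Gamma(\rho_n)\}.$$

*(b) Suppose that $\rho<\infty$, $\Omega(\rho)\le c_1n$ and $r\le c_1n$. There is a $\lambda$, not depending on the means, such that with probability at least $1-C_1e^{-c_1n}$ every solution of (2) satisfies*
$$S(v)\ge\tilde\Gamma(\rho)-\eta.$$

*(c) If $P(v)$ is replaced by $P(v)^2$ in (2), then (b) holds with $\omega(\rho)^2$ in place of $\Omega(\rho)$.*

Parts (a) and (b) match up to constants when $\tilde W=\Sigma$. To use a signal that requires budget $\rho$, penalized FLDA needs a sample of order $\Omega(\rho)$. For the squared penalty, order $\omega(\rho)^2$ is enough. The passage from $\omega^2$ to its concave majorant is the statistical counterpart of the supporting hyperplane argument of Gaynanova et al. (2013).

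The main difficulty is in (a), because a vector that fits a great deal of noise could still be correlated with the signal. We show that optimality rules this out for every norm.

**Corollary 1.** *Assume (3). There is a subspace $V$ of dimension at most $Cn^2$, not depending on the population or sample means, such that with probability at least $1-Ce^{-n}$ every admissible $v$ satisfies*
$$S(v)\le\max_{w\in V}S(w)+\eta.$$
*The constant $C$ depends only on $\eta$, $\Delta$ and $\kappa$.*

However large $p$ is, a norm penalty can thus find signal only in $O(n^2)$ dimensions that are fixed in advance.

### 3.2 Sample size required by the best norm

Consider two groups of equal size and put $\delta=(\mu_1-\mu_2)/2$, so that $(\bar X_1-\bar X_2)/2\sim N_p(\delta,\Sigma/n)$. We describe the structure of the signal by a prior $\nu$ on $\{\delta:\delta^T\Sigma^{-1}\delta\le\Delta^2\}$. The norm and $\tilde W$ may depend on $\nu$, but not on the draw of $\delta$. Expectations now include this draw.

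For real $N>0$, the optimal error of a linear rule at sample size $N$ is
$$e^*(N)=\inf_{\hat v}E\operatorname{err}\{\hat v(y)\},\qquad y\mid\delta\sim N_p(\delta,\Sigma/N),$$
where $\hat v$ ranges over all measurable functions.

We say that $\nu$ is *spread over $d$ dimensions* if
$$E\,\delta\delta^T\preceq(\Delta^2/d)\,\Sigma.$$
If the prior is isotropic, meaning that $E\,\delta\delta^T\propto\Sigma$, this holds with $d=p$. If it is invariant under permutations and sign changes of the features, this holds with $d=p/\operatorname{cond}(\Sigma)$.

**Theorem 2.** *For $0<\eta<1$ there are $C_2,c_2,n_0>0$, depending only on $\eta$, $\Delta$ and $\kappa$, such that the following hold for $n\ge n_0$ and every prior $\nu$.*

*(a) If $\nu$ is spread over $d$ dimensions and (3) holds, then for every norm $P$,*
$$E\inf_{v\ \mathrm{admissible}}\operatorname{err}(v)\ \ge\ e^*\!\left(C_2\,\frac{n^2}{d}\log^2\Big(2+\frac dn\Big)\right)-\eta .$$

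*(b) If $\gamma_1\le(1+c_2)\gamma_p$, there are a norm $P$ and a value $\lambda$ for which any solution $v_\lambda$ of (2) satisfies*
$$E\operatorname{err}(v_\lambda)\le e^*(c_2n^2/p)+\eta .$$

*(c) Under the condition in (b), there are a norm $P$ and a value $\lambda$ for which any solution of (2) with penalty $P^2$ satisfies*
$$E\operatorname{err}(v_\lambda)\le e^*(c_2n)+\eta .$$

For isotropic priors, (a) and (b) give the square-root law. If the optimal linear rule needs $N$ observations to reach a given error, the best norm penalty needs $\sqrt{pN}$, up to constants, one logarithmic factor and the slack $\eta$. Part (c) shows that neither Fisher's criterion nor the use of a norm is responsible. The loss comes from subtracting the first power of the norm from a quadratic criterion.

The proof of (a) is a reduction. From any norm that succeeds with $n$ observations, we construct a different rule that succeeds with about $n^2/d$.

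## 4 Sparse and Low-Rank Mean Differences

In two standard models the order can be found exactly. Let $\Sigma=I$.

1. *Sparse:* $\delta$ is uniform over vectors with $k$ non-zero entries, each equal to $\pm\Delta/\sqrt k$. Put $n_*=\sqrt{kp}$ and $N_*=k\log(ep/k)$, and let $P_0$ be the $\ell_1$ norm.
2. *Rank one:* the features form a $\sqrt p\times\sqrt p$ matrix and $\delta=\Delta ab^T$, with $a$ and $b$ independent uniform unit vectors. Put $n_*=p^{3/4}$ and $N_*=p^{1/2}$, and let $P_0$ be the nuclear norm.

**Corollary 2.** *In either model, let $n\to\infty$ with $\Delta$ and $\kappa$ fixed.*

*(a) If $n/n_*\to0$ and (3) holds, then $E\inf_{v\ \mathrm{admissible}}\operatorname{err}(v)\to1/2$ for every sequence of norms.*

*(b) Let $\tilde W=I$. With suitable tuning, the expected error tends to the Bayes error $\Phi(-\Delta)$ for the penalty $P_0$ if $n/n_*\to\infty$, and for the penalty $P_0^2$ if $n/N_*\to\infty$.*

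Part (a) includes the group lasso, the fused lasso of Witten and Tibshirani (2011), sorted $\ell_1$ norms, and their sums.

*Remark:* The logarithm in Theorem 2(a) cannot simply be deleted. Take $k=1$ and $n$ a large constant multiple of $\sqrt p$. The lasso is then close to the Bayes error, by the proof of Corollary 2(b). On the other hand, changing measure to $N_p(0,I/N)$ and applying the Cauchy–Schwarz inequality gives $E\,S\{\hat v(y)\}\le\Delta e^{N\Delta^2/2}/\sqrt p$ for every $\hat v$. Hence $e^*(N)\to1/2$ for each fixed $N$.

*Remark:* The proof of Theorem 1(a) uses the model only through (1) and $r\le n$. In the Gaussian single-spike covariance model, the sample covariance matrix has the form (1) with $r=n$, conditionally on the factor scores. Therefore, when $n/n_*\to0$, every non-zero solution of norm-penalized principal component analysis is asymptotically orthogonal to a spike of bounded strength drawn from either prior.

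## 5 Discussion

The duality gap found by Gaynanova et al. (2013) affects prediction as well as variable selection. It can raise the sample size from logarithmic to polynomial in $p$. Changing the norm, tuning by an oracle, and knowing the covariance matrix all fail to repair it. Squaring the penalty does repair it. Squared $\ell_1$ terms have been used in sparse eigenvector problems before, for example by Qi et al. (2013), and Theorem 2 gives a general reason for using them.

Several limitations remain. We have not found the best power of the logarithm in Theorem 2(a). The norms constructed for Theorem 2(b) and (c) can have exponentially many extreme points, so those parts make no computational claim. The lower bounds do not cover nonconvex penalties, covariance estimators that violate (3), or local solutions reached from other starting points. For $g>2$ they concern the leading vector only.

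## Appendix A: Optimization Details

### A.1 Normalization and the convex step

The substitution $v\mapsto\Sigma^{1/2}v$ maps norms to norms. Rescaling $\tilde W$ only rescales $\lambda$ and the admissible vectors. We therefore assume that $\Sigma=I$ and $\gamma_p=1$, and we write $W$ for $\tilde W$.

Let $\|\cdot\|$ be the Euclidean norm and $\|v\|_W=(v^TWv)^{1/2}$. Then $\|v\|\le\|v\|_W$, $\|M\|_{\rm op}\le\Delta$ and $S(v)=\|M^Tv\|/\|v\|$. Under (3) there is a subspace $F$ of codimension $n$ on which $\|v\|_W^2\le\kappa\|v\|^2$.

For $t\in\mathbb R^p$ and $a\ge0$, let
$$q(t;a)=\arg\min_q\{\tfrac12\|q\|_W^2-t^Tq+aP(q)\},\qquad q(t;\infty)=0.$$
The optimality condition for $q=q(t;a)$ is
$$t^Tw-aP(w)\le w^TWq\quad\text{for all }w,\text{ with equality at }w=q.\tag{7}$$
Consequently,
$$\max_{\|w\|_W\le1}\{t^Tw-aP(w)\}=\|q\|_W,\tag{8}$$
and if $q\ne0$ the unique maximizer is $q/\|q\|_W$. By (8), $\|q(t;a)\|_W$ is continuous and nonincreasing in $a$, and it vanishes for large $a$.

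The map $q(\cdot\,;a)$ is odd. As a proximal map, it satisfies
$$\|q(t;a)-q(t';a)\|_W\le\|W^{-1/2}(t-t')\|\le\|t-t'\|.\tag{9}$$
If $a\le a'$ and $q'=q(t;a')$, then (7) gives $\|q'\|_W^2=t^Tq'-a'P(q')\le q'^TWq$. Hence
$$\|q-q'\|_W^2\le\|q\|_W^2-\|q'\|_W^2.\tag{10}$$

### A.2 Proof of Proposition 1

Let $v\ne0$ solve (2). Comparison with $0$ gives $G(v)>0$. The objective is then strictly convex along the ray through $v$, so $\|v\|_W=1$. Inequality (5) is immediate from optimality. Inequality (4) follows from optimality and $G(w)\ge2v^TBw-G(v)$.

Now let $g=2$, so that $B=tt^T$, with the sign of $t$ chosen to make $t^Tv^{(0)}>0$. If one iterate is zero, so are all later ones. Suppose that none is, and put
$$h_k=t^Tv^{(k)},\qquad b_k=P(v^{(k)}),\qquad a_0=0,\qquad a_{k+1}=\lambda/(2h_k).$$
By homogeneity, $v^{(k)}$ is the normalization of $q(t;a_k)$. By (8), $h_k>0$ and
$$|t^Tw|\le h_k+a_k\{P(w)-b_k\}\quad\text{for all feasible }w.\tag{11}$$
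If $a_{k+1}>a_k$, applying (11) at $k$ and $k+1$ gives $b_{k+1}\le b_k$, and then $h_{k+1}\le h_k$. If $a_{k+1}=a_k$, the two iterates coincide. By induction, $a_k$ is nondecreasing while $h_k$ and $b_k$ are nonincreasing. The $a_k$ are bounded because $q(t;a_k)\ne0$, so $h=\lim h_k>0$.

Let $v$ be a limit point. Then $\|v\|_W=1$, $t^Tv=h$ and $P(v)=\lim b_k$. Passing to the limit in (11) proves (4). It also proves (5) when $P(w)\le P(v)$.

If $b_{k+1}\le P(w)\le b_k$, then (11) gives both $|t^Tw|+h_{k+1}\le2h_k$ and $|t^Tw|-h_{k+1}\le a_{k+1}\{P(w)-b_{k+1}\}$. Therefore
$$G(w)-\lambda P(w)\le h_{k+1}^2-\lambda b_{k+1}.$$
Taking $w=v^{(k)}$ shows that $h_k^2-\lambda b_k$ increases to $G(v)-\lambda P(v)$. Finally, if $P(w)\ge b_0$, then $G(w)-\lambda P(w)\le h_0^2-\lambda b_0$. These cases prove (5) for $P(w)>P(v)$. ∎

## Appendix B: Proofs of Theorems 1–2 and Corollaries 1–2

We keep the normalization of Appendix A.1 and write $\psi_K(x)=\max_{v\in K}x^Tv$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\Delta$ and $\kappa$.

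The function $\omega$ is concave, continuous and nondecreasing, tends to $0$ at $0$, and is eventually constant. Together with (6), this gives $\rho_n>0$ and $\Omega(\rho_n)\le C_1n$.

We use Gaussian concentration in the following form. If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(\xi)\le L^2$, and each tail of $f(\xi)-Ef(\xi)$ beyond $x$ has probability at most $e^{-x^2/(2L^2)}$.

### B.1 Three uniform estimates

The first lemma is the argument of Schechtman (2006).

**Lemma 1.** *If $f:\mathbb R^p\to\mathbb R$ is $L$-Lipschitz and $x\ge0$, then with probability at least $1-4e^{-x^2}$,*
$$\sup_{u\in\mathbb R^r,\ \|u\|=1}|f(Zu)-Ef(\xi)|\le CL(\sqrt r+x).$$

*Proof.* For unit vectors $u$ and $u'$, the vectors $Z(u+u')$ and $Z(u-u')$ are independent. Given the first, $f(Zu)-f(Zu')$ is an odd $L$-Lipschitz function of the second. It is therefore centered and subgaussian with parameter $L\|u-u'\|$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) shows that the oscillation over the sphere is at most $CL(\sqrt r+x)$ with probability at least $1-2e^{-x^2}$. Concentration at one fixed $u$ completes the proof. ∎

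**Lemma 2.** *With probability at least $1-Ce^{-n}$, for all $\rho>0$,*
$$\max_{w\in K_\rho}\|H^Tw\|\le C+C\frac{\omega(\rho)}{\sqrt n},\qquad \max_{w\in K_\rho\cap F}\|H^Tw\|\ge\frac{\omega(\rho)}{4\sqrt n}-C.$$

*Proof.* Since $\|M^Tw\|\le\Delta$ on $K_\rho$, we may replace $H$ by $Z/\sqrt n$. For $j\ge0$ put $\omega_j=2^j\sqrt n$ and $\rho^{(j)}=\inf\{\rho:\omega(\rho)\ge\omega_j\}$. Then $\omega(\rho^{(j)})\le\omega_j$, with equality when $\rho^{(j)}<\infty$.

Apply Lemma 1 to $\psi_K$, where $K=K_{\rho^{(j)}}$, with $x=\omega_j$. With probability at least $1-Ce^{-n}$, we obtain $\max_K\|Z^Tw\|\le C\omega_j$ for all $j$. The first bound follows by taking the least $j$ with $\omega(\rho)<\omega_j$.

For the second bound, fix $j\ge4$ with $\rho^{(j)}<\infty$, and let $\xi$ be the first column of $Z$. By duality,
$$\psi_{K\cap F}(\xi)=\min_{y\in F^\perp}\psi_K(\xi+y).$$
If $\psi_K(\xi)\le2\omega_j$, a minimizer lies in $\{y\in F^\perp:\psi_K(y)\le4\omega_j\}$. This ball has an $\omega_j/4$-net in the norm $\psi_K$ with at most $33^n$ points.

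For each point $y$ of the net, symmetry and convexity give $E\psi_K(\xi+y)\ge\omega_j$. So $\psi_K(\xi+y)\ge3\omega_j/4$, except with probability $e^{-\omega_j^2/32}$. It follows that $\psi_{K\cap F}(\xi)\ge\omega_j/2$, except with probability
$$33^ne^{-\omega_j^2/32}+e^{-\omega_j^2/2}\le2e^{-\omega_j^2/64}.$$
These probabilities sum over $j\ge4$ to at most $Ce^{-n}$. If $\omega(\rho)\ge16\sqrt n$, use the largest $j$ with $\omega_j\le\omega(\rho)$. Otherwise the claim is trivial. ∎

The next lemma shows that a large output of the convex step is almost orthogonal to the signal.

**Lemma 3.** *With probability at least $1-Ce^{-n}$, for all unit $u\in\mathbb R^r$ and all $a\ge0$,*
$$\|M^Tq(Hu;a)\|\le C\{1+\|q(Hu;a)\|_W\}^{3/4}.$$

*Proof.* By (9), replacing $Hu$ by $Zu/\sqrt n$ changes $q$ by at most $\Delta$ in the $W$-norm. It suffices to treat the latter vector.

The function $\bar R(a)=E\|q(\xi/\sqrt n;a)\|_W$ is continuous and decreases to zero. Let $J=\lceil\bar R(0)\rceil$. Choose $\infty=a_0>a_1>\dots>a_J=0$ with $\bar R(a_j)=j$ for $j<J$, and write $q_j=q(Zu/\sqrt n;a_j)$.

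Each of the $r$ coordinates of $M^Tq(\xi/\sqrt n;a_j)$ is odd and $\Delta/\sqrt n$-Lipschitz in $\xi$. The expected norm of this vector is thus at most $\Delta\sqrt{r/n}\le\Delta$. Apply Lemma 1 with $x=\sqrt{jn}$ to that norm and to $\|q(\xi/\sqrt n;a_j)\|_W$, both of which are $C/\sqrt n$-Lipschitz. Summing over $j\ge1$, with probability at least $1-Ce^{-n}$ we have, for all $u$ and $j$,
$$\big|\|q_j\|_W-j\big|\le C\sqrt j,\qquad\|M^Tq_j\|\le C\sqrt j.$$
For $j=0$ both bounds are trivial.

Let $a_{j+1}\le a\le a_j$ and $q=q(Zu/\sqrt n;a)$. By (10),
$$\|q-q_j\|_W^2\le\|q_{j+1}\|_W^2-\|q_j\|_W^2\le C(j+1)^{3/2}.$$
Hence $\|M^Tq\|\le C(j+1)^{3/4}$. Finally, $\|q\|_W\ge j-C\sqrt j$ implies $j+1\le C(1+\|q\|_W)$. ∎

### B.2 Proof of Theorem 1

*Part (a).* Work on the events of Lemmas 2 and 3. Let $v\ne0$ be admissible and put
$$h=\|H^Tv\|,\qquad s=\|v\|\le1,\qquad y=h/s,\qquad\rho=P(v)/s.$$
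Then $v/s\in K_\rho$. Taking $w=0$ in (4) gives $\lambda P(v)\le2h^2$.

If $x\ge1$ and $w\in K_{x\rho}\cap F$, then $w/\sqrt\kappa$ is feasible. By (5),
$$G(w)/\kappa\le h^2+\lambda x\rho\le3xh^2/s=3xsy^2.$$
The second bound of Lemma 2 now gives
$$\omega(x\rho)/\sqrt n\le C+C\sqrt{xs}\,y\qquad\text{for all }x\ge1.\tag{12}$$

Let $y_0$ be a large constant, chosen below. If $y\le y_0$, then (12) gives $\Omega(\rho)\le C(1+y_0^2)n$. Taking $C_1\ge C(1+y_0^2)$, we obtain $\rho\le\rho_n$ and hence $S(v)\le\Gamma(\rho_n)$.

Suppose that $y>y_0$. The first bound of Lemma 2 and (12) with $x=1$ give $y\le C+C\sqrt s\,y$. For large $y_0$ this forces
$$s\ge c,\qquad h\ge cy_0\ge8.\tag{13}$$
We show that $v$ is close in direction to a large output of the convex step. Put
$$u=H^Tv/h,\quad t=Hu,\quad a=\lambda/(2h),\quad\varepsilon=h^{-1/3}\le\tfrac12,\quad b=1-\varepsilon.$$
Then $Bv=ht$, $t^Tv=h$ and $aP(v)\le h$. Let $q=q(t;ba)$, $R=\|q\|_W$ and $R_0=h-baP(v)$. By (8), $R\ge R_0\ge\varepsilon h$. We claim that
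$$R\le R_0+\varepsilon^2h.\tag{14}$$

To prove this, let $w$ be feasible and put $z=a\{P(w)-P(v)\}$. If $z\le0$, then (4) gives $t^Tw\le h+z\le h+bz$. If $z>0$, then (5) and the arithmetic–geometric mean inequality give
$$t^Tw\le(h^2+2hz)^{1/2}\le\frac{b(h^2+2hz)}{2h}+\frac h{2b}=h+bz+\frac{\varepsilon^2h}{2b}.$$
In both cases $t^Tw-baP(w)\le R_0+\varepsilon^2h$. Thus (14) follows from (8).

By (7) and (14), $v^TWq\ge R_0\ge(1-\varepsilon)R$, and so $\|v-q/R\|_W^2\le2\varepsilon$. Since $R\ge h^{2/3}\ge1$, Lemma 3 yields
$$\|M^Tv\|\le\Delta\sqrt{2\varepsilon}+CR^{-1/4}\le Ch^{-1/6}.$$
By (13), $S(v)\le Cy_0^{-1/6}$. This is at most $\eta$ once $y_0$ is large enough.

*Parts (b) and (c).* Let $\alpha=1$ for (b) and $\alpha=2$ for (c). In both cases the hypothesis gives $\omega(x\rho)^2\le c_1nx^\alpha$ for $x\ge1$. Apply Lemma 1 to the support function of $K_{2^j\rho}$ with deviation parameter $(2^jc_1n)^{1/2}$, for each $j\ge0$. With probability at least $1-Ce^{-c_1n}$,
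$$\|Z^Tv\|/\sqrt n\le\varepsilon\,[1+\{P(v)/\rho\}^\alpha]^{1/2}\quad\text{for all }\|v\|\le1,$$
where now $\varepsilon=C\sqrt{c_1}$. Put $\beta=2\Delta\varepsilon+\varepsilon^2$. For all feasible $v$,
$$\big|G(v)-\|M^Tv\|^2\big|\le\beta\,[1+\{P(v)/\rho\}^\alpha].$$

Choose $\lambda=\beta/\rho^\alpha$. The objective $G-\lambda P^\alpha$ is at most $\|M^Tv\|^2+\beta$ at every feasible $v$. It is at least $\|M^Tw\|^2-3\beta$ at every feasible $w$ with $P(w)\le\rho$. Every solution therefore satisfies
$$S(v)\ge\|M^Tv\|\ge\tilde\Gamma(\rho)-2\sqrt\beta.$$
It remains to take $c_1$ small enough. ∎

### B.3 Two geometric lemmas

In this subsection $K=K_\rho$ and $\Omega(\rho)\le A$.

**Lemma 4.** *Let $z$ be a random point of $K$, possibly dependent on $\xi$, with $E\|z\|^2\le\sigma^2$ for some $\sigma>0$. Then $E\,\xi^Tz\le3\sqrt{A\sigma}$.*

*Proof.* Let $K'=\{v\in K:\|v\|\le\sigma\}$. This set equals $\sigma K_{\rho/\sigma}$ if $\sigma\le1$, and equals $K$ otherwise. In either case $E\psi_{K'}(\xi)\le\sqrt{A\sigma}$.

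The Euclidean radius of $K'$ is at most $\sqrt{\pi/2}\,E\psi_{K'}(\xi)$, so $E\psi_{K'}(\xi)^2\le(1+\pi/2)A\sigma$. Also,
$$\xi^Tz\le\max(1,\|z\|/\sigma)\,\psi_{K'}(\xi),$$
and the first factor has second moment at most $2$. The Cauchy–Schwarz inequality gives the result. ∎

The next lemma is the key to the reduction. It says that a small perturbation of the identity removes most of the width of $K$. It is a relative of the $MM^*$ estimate (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1980). The signed measure in its proof comes from the proof of Pisier's inequality by Bourgain and Milman (1987).

**Lemma 5.** *For every $m>0$ there is a $p\times p$ matrix $D$ such that*
$$\|I-D\|_F^2\le m,\qquad E\psi_K(D\xi)\le\frac{7A\ell}{\sqrt m},\qquad\text{where }\ell=\lceil\log_2(2+m/A)\rceil$$
*and $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* For measurable $f:\mathbb R^p\to K$, let $T_f=E f(\xi)\xi^T$. These matrices form a convex set, and $E\psi_K(D\xi)=\sup_f\operatorname{tr}(T_f^TD)$. By the minimax theorem,
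$$\min_{\|I-D\|_F^2\le m}E\psi_K(D\xi)=\sup_f\{\operatorname{tr}T_f-\sqrt m\,\|T_f\|_F\}.\tag{15}$$
Fix $f$ and write $T=T_f$.

Bernstein's inequality states that $|Q'(0)|\le2\ell\max_{[-1/2,1/2]}|Q|$ for polynomials $Q$ of degree at most $\ell$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $[-1/2,1/2]$, of total variation at most $2\ell$, such that
$$\int\theta^j\,d\chi(\theta)=\mathbf 1\{j=1\},\qquad 0\le j\le\ell.$$
Let $\xi'$ be an independent copy of $\xi$ and define
$$z=\frac1{2\ell}\int E\big\{f\big(\theta\xi+\sqrt{1-\theta^2}\,\xi'\big)\,\big|\,\xi\big\}\,d\chi(\theta).$$
Since $K$ is convex and symmetric, $z\in K$.

The conditional expectation multiplies the degree-$j$ Hermite component of $f$ by $\theta^j$, and the degree-one component is $T\xi$. Hence $z-T\xi/(2\ell)$ contains only components of degree above $\ell$, each multiplied by at most $2^{-\ell}$ in absolute value. Since $E\|f(\xi)\|^2\le1$, orthogonality gives
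$$E\,\xi^Tz=\frac{\operatorname{tr}T}{2\ell},\qquad(E\|z\|^2)^{1/2}\le\sigma:=\frac{\|T\|_F}{2\ell}+2^{-\ell}.$$
By Lemma 4 and $2^{-\ell}\le A/m$,
$$\operatorname{tr}T\le6\ell\sqrt{A\sigma}\le2\ell\sqrt m\,\sigma+\frac{9A\ell}{2\sqrt m}\le\sqrt m\,\|T\|_F+\frac{7A\ell}{\sqrt m}.$$
Substitute this bound in (15). ∎

### B.4 Proof of Theorem 2

Here constants may also depend on $\eta$. We prove each part with a fixed multiple of $\eta$ in place of $\eta$, which suffices.

*Part (a).* Let $K=K_{\rho_n}$ and $A=C_1n$. The set $K$ does not depend on $\delta$, and $\Gamma(\rho_n)=\psi_K(\delta)$. Apply Theorem 1(a) conditionally on $\delta$. Since $\Phi$ is $1$-Lipschitz, for large $n$ we get
$$E\inf_{v\ \mathrm{admissible}}\operatorname{err}(v)\ge E\,\Phi\{-\psi_K(\delta)\}-2\eta.\tag{16}$$

Take $D$ from Lemma 5 with $m=\eta^2d/\Delta^2$. Given $y=\delta+\xi/\sqrt N$, let $\hat v$ be a measurable maximizer of $v^TDy$ over $K$. Write $Dy=\delta+\zeta$, where $\zeta=(D-I)\delta+D\xi/\sqrt N$. Optimality of $\hat v$ and $\|\hat v\|\le1$ give
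$$S(\hat v)\ge\delta^T\hat v\ge\psi_K(\delta)-2\psi_K(\zeta).$$
The prior is spread over $d$ dimensions, so $E\|(D-I)\delta\|^2\le\Delta^2m/d=\eta^2$. Therefore
$$E\psi_K(\zeta)\le\eta+\frac{7A\ell}{\sqrt{mN}}\le2\eta$$
when $N=C_2(n^2/d)\log^2(2+d/n)$ and $C_2$ is large. Hence $e^*(N)\le E\,\Phi\{-\psi_K(\delta)\}+4\eta$. Together with (16), this proves (a).

*Parts (b) and (c).* We build a norm from a nearly optimal rule by random coding, as in rate–distortion theory. Fix $N>0$ and let $\hat v$ have expected error at most $e^*(N)+\eta$. We may assume that its values are unit vectors.

Let $s_\delta$ be a $(1-\eta)$-quantile of $|\delta^T\hat v(y)|$ under $y\sim N_p(\delta,I/N)$. Then $E\,\Phi(-s_\delta)\le e^*(N)+2\eta$. The event $|\delta^T\hat v(y)|\ge s_\delta$ has probability at least $\eta$ under this law. The likelihood ratio with respect to $N_p(0,I/N)$ has second moment $e^{N\|\delta\|^2}$. By the Cauchy–Schwarz inequality, the same event has probability at least $\eta^2e^{-N\Delta^2}$ under $N_p(0,I/N)$.

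Let $J=\lceil\eta^{-3}e^{N\Delta^2}\rceil$. Draw $y_1,\dots,y_J$ independently from $N_p(0,I/N)$ and put $v_j=\hat v(y_j)$. For each $\delta$, the probability that $\max_j|\delta^Tv_j|<s_\delta$ is at most $e^{-1/\eta}\le\eta$. By Fubini's theorem, some realization of $v_1,\dots,v_J$ satisfies
$$E\,\Phi\big(-\max_j|\delta^Tv_j|\big)\le e^*(N)+3\eta.\tag{17}$$
Let $P$ be the norm whose unit ball is the convex hull of the points $\pm v_j$ and the Euclidean ball of radius $1/p$. This unit ball is $K_1$, and
$$\Gamma(1)\ge\max_j|\delta^Tv_j|,\qquad\omega(1)\le\sqrt{2\log(2J)}+1\le C\sqrt{1+N}.$$

For (c), take $N=c_2n$. Then $\omega(1)^2\le c_1n$ for small $c_2$ and large $n$.

For (b), take $N=c_2n^2/p$. If $N\ge1$, then (6) gives $\Omega(1)\le C\sqrt{pN}=C\sqrt{c_2}\,n$. If $N<1$, then $J\le C$. Every point of $K_x$ lies within $\min(1,x/p)\le\sqrt{x/p}$ of the span of the $v_j$. So $\omega(x)\le\sqrt J+\sqrt x$, and $\Omega(1)\le C$. In both cases $\Omega(1)\le c_1n$ for small $c_2$ and large $n$.

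Finally, $\tilde\Gamma(1)\ge\Gamma(1)-c_2\Delta$. Theorem 1(b) and (c) with $\rho=1$, combined with (17), give the two claims. ∎

### B.5 Proofs of the corollaries

Let $K=K_{\rho_n}$ and $A=C_1n$.

*Proof of Corollary 1.* Put $\varepsilon=\eta/\Delta$. Choose $v_1,\dots,v_m\in K$ successively, each at distance more than $\varepsilon$ from the span of its predecessors, until this is no longer possible. Let $V$ be their span. Every point of $K$ is within $\varepsilon$ of $V$, so $\Gamma(\rho_n)\le\max_VS+\eta$. By Theorem 1(a), it remains to bound $m$, and we may assume $m\ge1$.

Let $e_1,\dots,e_m$ be the Gram–Schmidt basis, so that $e_j^Tv_j>\varepsilon$. The point $z=m^{-1}\sum_j\operatorname{sign}(e_j^T\xi)v_j$ belongs to $K$ and satisfies
$$E\|z\|^2\le1/m,\qquad E\,\xi^Tz\ge\sqrt{2/\pi}\,\varepsilon.$$
Lemma 4 gives $m\le CA^2/\varepsilon^4$. ∎

*Proof of Corollary 2.* For (a), we construct vectors $\theta_1,\dots,\theta_m$ from $\xi$, each distributed as $\delta/\Delta$.

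In the sparse model, let $m=\lfloor p/k\rfloor$ and choose $m$ disjoint blocks of size $k$ uniformly at random, independently of $\xi$. Let $\theta_j$ equal $\operatorname{sign}(\xi)/\sqrt k$ on block $j$ and zero elsewhere. Then $E(\xi\mid\theta_j)=b_j\theta_j$ with $b_j=\sqrt{2k/\pi}$.

In the rank-one model, let $m=\sqrt p$ and write the singular value decomposition as $\xi=\sum_j\sigma_j\theta_j$. The left and right singular frames can be taken to be independent, Haar distributed, and independent of the $\sigma_j$. Thus $E(\xi\mid\theta_j)=b_j\theta_j$ with $b_j=E\sigma_j$. The bounds $\|\xi\|_F^2\le\sigma_1\sum_j\sigma_j$ and $E\sigma_1\le2\sqrt m$, with the Cauchy–Schwarz inequality, give $m^{-1}\sum_jb_j\ge c\sqrt m$.

In both models, changing the sign of a single $\theta_j$ preserves the joint law of $(\theta_1,\dots,\theta_m)$. Let $\varphi(\theta)$ be a measurable maximizer of $\theta^Tv$ over $K$. Replacing it by $\{\varphi(\theta)-\varphi(-\theta)\}/2$, we may assume that $\varphi$ is odd. Then $z=m^{-1}\sum_j\varphi(\theta_j)$ lies in $K$ and has $E\|z\|^2\le1/m$. By Lemma 4,
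$$\Big(m^{-1}\sum_jb_j\Big)E\psi_K(\delta/\Delta)=E\,\xi^Tz\le3A^{1/2}m^{-1/4}.$$
In both models this gives $E\,\Gamma(\rho_n)\le C(A/n_*)^{1/2}\to0$. Apply Theorem 1(a), and then let $\eta\downarrow0$.

For (b), take $\rho=\sqrt k$ in the sparse model and $\rho=1$ in the rank-one model, so that $\Gamma(\rho)=\Delta$. For the $\ell_1$ norm, Hölder's inequality gives $\xi^Tv\le\|\xi\|_4\|v\|_1^{1/2}\|v\|^{1/2}$. Hence $\omega(\rho')^2\le\sqrt{3p}\,\rho'$ for all $\rho'$, and $\Omega(\sqrt k)\le\sqrt{3kp}$. We also have the standard bound $\omega(\sqrt k)^2\le Ck\log(ep/k)$ (Vershynin, 2018, Section 10.3). For the nuclear norm, $\omega(1)=E\sigma_1\le2p^{1/4}$, and (6) gives $\Omega(1)\le2p^{3/4}$. The claims follow from Theorem 1(b) and (c). ∎

## References

Banerjee, A., Chen, S., Fazayeli, F. and Sivakumar, V. (2014). Estimation with norm regularization. *NIPS*; arXiv:1505.02294.

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* 10, 989–1010.

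Bourgain, J. and Milman, V. D. (1987). New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.* 88, 319–340.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50; arXiv:1903.10603.

Chandrasekaran, V., Recht, B., Parrilo, P. A. and Willsky, A. S. (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 805–849.

Elsener, A. and van de Geer, S. (2018). Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. arXiv:1802.09733.

Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist.* 36, 2605–2637.

Figiel, T. and Tomczak-Jaegermann, N. (1979). Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.* 33, 155–171.

Gaynanova, I., Booth, J. G. and Wells, M. T. (2013). Supervised classification using sparse Fisher's LDA. arXiv:1301.4976.

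Gaynanova, I., Booth, J. G. and Wells, M. T. (2017). Penalized versus constrained generalized eigenvalue problems. *J. Comput. Graph. Statist.* 26; arXiv:1410.6131.

Pisier, G. (1980). Un théorème sur les opérateurs linéaires entre espaces de Banach qui se factorisent par un espace de Hilbert. *Ann. Sci. École Norm. Sup.* 13, 23–43.

Qi, X., Luo, R. and Zhao, H. (2013). Sparse principal component analysis by choice of norm. *J. Multivariate Anal.* 114, 127–160.

Schäfer, J. and Strimmer, K. (2005). A shrinkage approach to large-scale covariance matrix estimation and implications for functional genomics. *Stat. Appl. Genet. Mol. Biol.* 4, Article 32.

Schechtman, G. (2006). Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.* 200, 125–135.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vu, V. Q. and Lei, J. (2012). Minimax rates of estimation for sparse PCA in high dimensions. *AISTATS*; arXiv:1202.0786.

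Wainwright, M. J. (2019). *High-Dimensional Statistics*. Cambridge University Press.

Witten, D. M. and Tibshirani, R. (2011). Penalized classification using Fisher's linear discriminant. *J. R. Statist. Soc. B* 73, 753–772.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* 11, 752–799.
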